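\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathscr{E}}
\newcommand{\Eae}{\mathscr{E}^{\mathrm{ae}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Fae}{\mathcal{F}^{\mathrm{ae}}}
\newcommand{\Oae}{\Omega^{\mathrm{ae}}}
\newcommand{\Pae}{\mathrm{P}^{\mathrm{ae}}}
\newcommand{\Lae}{\mathrm{L}^{\mathrm{ae}}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}

\title{\bf A Direct Approach to Equilibria of Shared-Constraint\\ Multi-leader Multi-follower Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

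\begin{abstract}
In the shared-constraint formulation of a multi-leader multi-follower game, each leader must keep every leader's conjecture about the followers valid. Kulkarni and Shanbhag showed that when the leaders' objectives have a potential, its global minimizers over the feasible profiles are equilibria. We prove this theorem, in its full generality, in three sentences and from the definitions alone. The inequality at its centre is the classical one of Monderer and Shapley. The simplification lies in replacing the preliminary analysis of the feasible region mapping with a single feasibility check. We also derive the accompanying existence theorem without the natural map of the followers' problem. Finally, we show that the remaining check is necessary: under any constraints that have a closed feasible set and fail it, the theorem is false for some continuous separable objectives.
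\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this note is a game played in two stages. Several leaders move simultaneously, and a group of followers then settles into an equilibrium that depends on the leaders' moves. Each leader thus faces an optimization problem with an equilibrium constraint. Such problems are usually nonconvex, and an example of Pang and Fukushima~\cite{PF} shows that the game among the leaders may have no equilibrium.

Early existence results exploit the structure of particular markets~\cite{Sherali,Su}. Kulkarni and Shanbhag~\cite{KS} obtained a general result by changing the model, so that each leader is bound by the equilibrium constraints of all the leaders. Their main theorem~\cite[Theorem~3.2]{KS} states that global minimizers of a potential are equilibria of this modified game. Its proof has two stages. The first shows that the product of the leaders' feasible region mappings is a shared constraint in the sense of Rosen~\cite{Rosen}, and identifies its fixed points~\cite[Proposition~3.1(i),(ii)]{KS}. The second applies the argument of Monderer and Shapley~\cite{MS}.

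Related work has the same two stages. Abraham and Kulkarni~\cite{AK} establish a shared-constraint lemma for dynamic games and then minimize a potential. In the theory of generalized potential games of Facchinei, Piccialli and Sciandrone~\cite{FPS} and Sagratella~\cite{Sag}, the outcome of the first stage is a hypothesis, which must be verified in each application. Potential arguments also apply to the unmodified game when the followers enter every leader's objective through the same term~\cite{KS2,HST}. The present note contains the following.

\begin{enumerate}
\item[(i)] We prove the main theorem of~\cite{KS} without a separate first stage (Theorem~\ref{thm:main}). It is enough to check that a feasible deviation from a feasible profile gives a feasible profile, and this can be read off the leader's problem. Existence of equilibria and the local and B-stationary versions follow by short direct arguments.
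\item[(ii)] We show that the property being checked is equivalent to the validity of the theorem for all potential objectives (Proposition~\ref{prop:converse}). It therefore cannot be replaced by a weaker property of the constraints.
\end{enumerate}

The gain in (i) is modest, since the proof in~\cite{KS} is already short. Our check is the one part of their first stage that the theorem needs. Our final inequality is the same as theirs and that of~\cite{MS}, and we claim no new or simpler mechanism for it.

Section~\ref{sec:background} sets up the model. Section~\ref{sec:shared} proves the theorem and its consequences, Section~\ref{sec:converse} proves the converse, and Section~\ref{sec:conc} concludes.

\section{Multi-leader multi-follower games: model and background}\label{sec:background}

\subsection{The conventional formulation}

The leaders are indexed by $\N=\{1,\dots,N\}$. Leader $i$ chooses an action $x_i\in X_i$ and a conjecture $y_i\in Y_i$ about the followers' response, where $X_i$ and $Y_i$ are subsets of Euclidean spaces. We write
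\[
z_i=(x_i,y_i),\qquad Z_i=X_i\times Y_i,\qquad Z=Z_1\times\dots\times Z_N .
\]
A \emph{profile} is a point $z\in Z$, and $(u_i,z^{-i})$ is the result of replacing $z_i$ by $u_i$. Leader $i$ minimizes a real-valued objective $\varphi_i(x_i,y_i;x^{-i})$, which we abbreviate to $\varphi_i(z)$.

Given $x=(x_1,\dots,x_N)$, the follower equilibria are the solutions of a variational inequality with data $G$ and $K$:
\begin{equation}\label{eq:vi}
\Sol(x)=\{\,s\in K(x)\mid G(x,s)^\top(v-s)\ge 0\ \text{ for all } v\in K(x)\,\}.
\end{equation}
In the conventional game $\E$, leader $i$ takes $z^{-i}$ as given and solves
\[
\boxed{\ \mathrm{L}_i(z^{-i})\qquad \underset{z_i\in Z_i}{\text{minimize}}\quad \varphi_i(z)\qquad\text{subject to}\quad y_i\in\Sol(x).\ }
\]

\subsection{Preliminaries}

We define equilibria once, for any choice of the leaders' constraints.

\begin{definition}[Feasible profile and equilibrium]\label{def:eq}
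Let $\Omega_i(z^{-i})\subseteq Z_i$ be the feasible region of leader $i$. A profile $z$ is \emph{feasible} if $z_i\in\Omega_i(z^{-i})$ for every $i\in\N$. A feasible profile $z$ is an \emph{equilibrium} if
\[
\varphi_i(z)\le\varphi_i(u_i,z^{-i})\qquad\text{for all } i\in\N \text{ and } u_i\in\Omega_i(z^{-i}).
\]
\end{definition}

\begin{definition}[Potential~\cite{MS}]
A function $\pi:Z\to\mathbb{R}$ is a \emph{potential} for the objectives $\varphi_1,\dots,\varphi_N$ if
\begin{equation}\label{eq:pot}
\varphi_i(u_i,z^{-i})-\varphi_i(z)=\pi(u_i,z^{-i})-\pi(z)\qquad\text{for all } i\in\N,\ z\in Z,\ u_i\in Z_i .
\end{equation}
\end{definition}

These are the definitions of~\cite{KS}, where the feasible profiles are called the fixed points of the mapping $\prod_i\Omega_i$.

\section{Equilibria of the shared-constraint formulation}\label{sec:shared}

We first look at an example in which minimizing the potential fails for $\E$. We then state the modification of~\cite{KS} and treat its global, local and stationary equilibria.

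\subsection{Motivation: a deviation that destroys feasibility}

\begin{example}[Pang and Fukushima~\cite{PF}; see also~\cite{KS}]\label{ex:pf}
Take $N=2$, $X_i=[0,1]$, $Y_i=\mathbb{R}$, and
\[
\Sol(x)=\{\max(0,1-x_1-x_2)\},\qquad \varphi_1=\tfrac12x_1+y_1,\qquad \varphi_2=-\tfrac12x_2-y_2 .
\]
The sum $\pi=\varphi_1+\varphi_2$ is a potential. Feasible profiles have $y_1=y_2$, so on them $\pi=\frac12(x_1-x_2)$, which is least at $x=(0,1)$, $y=(0,0)$. In $\E$, however, leader~2 may move to $(x_2,y_2)=(0,1)$ and lower its cost from $-\frac12$ to $-1$. This does not contradict minimality, because the new profile is infeasible: $y_1=0\notin\Sol(0,0)=\{1\}$.
\end{example}

\subsection{Modification: one condition for all leaders}

The modified game $\Eae$ imposes on each leader the condition
\begin{equation}\label{eq:C}
y_j\in\Sol(x)\quad\text{for all } j\in\N. \tag{C}
\end{equation}
That is, leader $i$ solves
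\[
\boxed{\ \Lae_i(z^{-i})\qquad \underset{z_i\in Z_i}{\text{minimize}}\quad \varphi_i(z)\qquad\text{subject to}\quad z \text{ satisfies \eqref{eq:C}}.\ }
\]
Let $\Oae_i(z^{-i})$ be the feasible region of this problem, and let $\Fae$ be the set of feasible profiles of $\Eae$. Given a potential $\pi$, we consider the problem
\[
\boxed{\ \Pae\qquad \underset{z}{\text{minimize}}\quad \pi(z)\qquad\text{subject to}\quad z\in\Fae.\ }
\]

\subsection{Global equilibria}

The following is the main theorem of Kulkarni and Shanbhag~\cite[Theorem~3.2]{KS}.

\begin{theorem}[Minimizers of the potential are equilibria]\label{thm:main}
If the objectives of $\Eae$ have a potential $\pi$, then every global minimizer of $\Pae$ is an equilibrium of $\Eae$.
\end{theorem}

\begin{proof}
Let $z$ minimize $\pi$ over $\Fae$, let $i\in\N$ and $u_i\in\Oae_i(z^{-i})$, and put $w=(u_i,z^{-i})$. Then $w$ lies in $Z$ and satisfies \eqref{eq:C}, which is all that any leader's constraints require, so $w\in\Fae$. Hence $\varphi_i(w)-\varphi_i(z)=\pi(w)-\pi(z)\ge0$.
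\end{proof}

\begin{remark}[Comparison with the original proof]
The argument in~\cite{KS} introduces the product mapping $\prod_i\Oae_i$, the $N$-fold product of $\Sol$, and the graph of the latter. It uses these to prove the shared-constraint equivalence, at feasible and infeasible profiles alike, and to show that $\E$ and $\Eae$ have the same feasible profiles. The proof above uses none of these objects and does not refer to $\E$. Of the equivalence, it retains one implication at one point, which is verified in its second sentence. The sets $X_i,Y_i$ and the set-valued map $\Sol$ may be arbitrary.
\end{remark}

Topological assumptions enter only when we ask whether a minimizer exists. As in~\cite{KS}, we then assume the following.
\begin{enumerate}
\item[(A)] The sets $X_i$ and $Y_i$ are closed, and the maps $\varphi_i$, $G$ and $K$ are continuous.
\end{enumerate}
Continuity of $K$ has its usual meaning~\cite{Hogan}: the graph of $K$ is closed, and whenever $x^k\to x$ and $v\in K(x)$, there are points $v^k\in K(x^k)$, for all large $k$, with $v^k\to v$. We call $\pi$ \emph{coercive} on $\Fae$ if $\{z\in\Fae\mid\pi(z)\le c\}$ is bounded for every real $c$.

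The next result is~\cite[Theorem~3.3]{KS}. In that paper the closedness of $\Fae$ comes from the natural map of \eqref{eq:vi}, and so from the continuity of the projection onto the varying set $K(x)$. We use the standard alternative of passing to the limit in \eqref{eq:vi}, which needs neither projections nor convexity; see~\cite{AC} for more general closedness results. The formula for $\pi$ below is the path sum of~\cite{MS}.

\begin{theorem}[Existence of an equilibrium]\label{thm:exist}
Suppose that \textup{(A)} holds, that $\pi$ is a potential, and that $\Fae\neq\emptyset$. If $\Pae$ has a minimizer, then $\Eae$ has an equilibrium. This is the case if $\Fae$ is bounded or, more generally, if $\pi$ is coercive on $\Fae$.
\end{theorem}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}. For the second, fix $a\in\Fae$, and for $z\in Z$ and $0\le i\le N$ let $z^{[i]}=(z_1,\dots,z_i,a_{i+1},\dots,a_N)$. By \eqref{eq:pot},
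\begin{equation}\label{eq:path}
\pi(z)=\pi(a)+\sum_{i=1}^N\bigl(\varphi_i(z^{[i]})-\varphi_i(z^{[i-1]})\bigr),
\end{equation}
so $\pi$ is continuous.

Now let $z^k\in\Fae$ converge to $z$, and fix $j\in\N$. By (A), $z\in Z$ and $y_j\in K(x)$. Given $v\in K(x)$, choose $v^k\in K(x^k)$ with $v^k\to v$. The inequalities $G(x^k,y_j^k)^\top(v^k-y_j^k)\ge0$ give $G(x,y_j)^\top(v-y_j)\ge0$ in the limit. Thus $z$ satisfies \eqref{eq:C}, and $\Fae$ is closed.

The set $\{z\in\Fae\mid\pi(z)\le\pi(a)\}$ is therefore nonempty, closed and bounded. The continuous function $\pi$ attains its minimum on this set, and any point that attains it solves $\Pae$.
\end{proof}

\subsection{Local and B-stationary equilibria}

The same feasibility check gives the local and B-stationary statements of~\cite[Section~3.4.1]{KS}. For a point $p$ of a set $D$, the tangent cone $\T(p;D)$ consists of the limits of $(p^k-p)/\tau_k$, where $p^k\in D$, $p^k\to p$ and $0<\tau_k\to0$. The point $p$ is \emph{B-stationary} for minimizing $f$ over $D$ if $\nabla f(p)^\top d\ge0$ for all $d\in\T(p;D)$.

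\begin{definition}[Local and B-stationary equilibria]
A profile $z\in\Fae$ is a \emph{local Nash equilibrium} if each $z_i$ is a local minimizer of $\Lae_i(z^{-i})$. It is \emph{Nash B-stationary} if each $z_i$ is B-stationary for $\Lae_i(z^{-i})$.
\end{definition}

If the $\varphi_i$ are continuously differentiable near $Z$, then \eqref{eq:path} extends $\pi$ to a function with the same property.

\begin{proposition}[Local minimizers and B-stationary points of $\Pae$]
Let $\pi$ be a potential. Every local minimizer of $\Pae$ is a local Nash equilibrium of $\Eae$. If the $\varphi_i$ are continuously differentiable near $Z$, then every B-stationary point of $\Pae$ is Nash B-stationary.
\end{proposition}

\begin{proof}
The second sentence of the proof of Theorem~\ref{thm:main} applies to every $z\in\Fae$. The first claim follows by restricting that proof to $u_i$ near $z_i$.

For the second claim, let $z$ be B-stationary for $\Pae$, and let $d=\lim_k(u_i^k-z_i)/\tau_k$, where $u_i^k\in\Oae_i(z^{-i})$, $u_i^k\to z_i$ and $0<\tau_k\to0$. The profiles $w^k=(u_i^k,z^{-i})$ lie in $\Fae$, so $\hat d=\lim_k(w^k-z)/\tau_k$ lies in $\T(z;\Fae)$. By \eqref{eq:pot},
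\[
\nabla_{z_i}\varphi_i(z)^\top d=\lim_k\frac{\varphi_i(w^k)-\varphi_i(z)}{\tau_k}=\lim_k\frac{\pi(w^k)-\pi(z)}{\tau_k}=\nabla\pi(z)^\top\hat d\ge0 .\qedhere
\]
\end{proof}

\section{Necessity of the feasibility check}\label{sec:converse}

The proof of Theorem~\ref{thm:main} uses a single property of the constraints. We now show that whenever this property fails, the failure seen in Example~\ref{ex:pf} occurs for suitable objectives. Nothing in Section~\ref{sec:shared} depends on this result.

\begin{proposition}[Constraints for which minimizers are equilibria]\label{prop:converse}
Consider arbitrary feasible regions $\Omega_i(z^{-i})\subseteq Z_i$ whose set $\F$ of feasible profiles is closed. The following are equivalent.
\begin{enumerate}
\item[(i)] For all $z\in\F$, $i\in\N$ and $u_i\in\Omega_i(z^{-i})$, the profile $(u_i,z^{-i})$ lies in $\F$.
\item[(ii)] For all objectives with a potential $\pi$, every global minimizer of $\pi$ over $\F$ is an equilibrium.
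\item[(iii)] For all continuous objectives of the form $\varphi_j(z_j)$, $j\in\N$, every global minimizer of $\sum_j\varphi_j$ over $\F$ is an equilibrium.
\end{enumerate}
\end{proposition}

\begin{proof}
The last sentence of the proof of Theorem~\ref{thm:main} shows that (i) implies (ii). Statement (iii) is a special case of (ii), since $\sum_j\varphi_j$ is then a potential.

Suppose that (i) fails, so that $w=(u_i,z^{-i})\notin\F$ for some $z\in\F$, $i\in\N$ and $u_i\in\Omega_i(z^{-i})$. Define
\[
r=\inf_{p\in\F}\ \sum_{j\in\N}\|p_j-w_j\|,\qquad \varphi_j(p_j)=\min\{\|p_j-w_j\|,\,r\}\quad(j\in\N).
\]
Since $\F$ is nonempty and closed, $0<r<\infty$. Every $p\in\F$ satisfies
\[
\sum_j\varphi_j(p_j)\ \ge\ \min\Bigl\{\sum_j\|p_j-w_j\|,\ r\Bigr\}=r .
\]
The profile $z\in\F$ differs from $w$ only in block $i$, so $\|z_i-w_i\|\ge r$ and $\sum_j\varphi_j(z_j)=\varphi_i(z_i)=r$. Thus $z$ is a global minimizer over $\F$. It is not an equilibrium, because $\varphi_i(u_i)=0<r=\varphi_i(z_i)$. Hence (iii) fails.
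\end{proof}

\section{Conclusions}\label{sec:conc}

In the game $\Eae$, all leaders are bound by the same condition, so a feasible deviation from a feasible profile is again a feasible profile. Together with the inequality of Monderer and Shapley, this observation is a complete proof of the theorem of Kulkarni and Shanbhag. Existence of an equilibrium under coercivity then follows from a telescoping sum and a limit in the followers' variational inequality. For closed feasible sets, Proposition~\ref{prop:converse} shows that no weaker property of the constraints gives the theorem for all potential objectives.

\begin{thebibliography}{99}

\bibitem{AK} M.~P. Abraham and A.~A. Kulkarni. New results on the existence of open loop Nash equilibria in discrete time dynamic games. arXiv:1509.03597, 2015.

\bibitem{AC} D.~Aussel and J.~Cotrina. Semicontinuity of the solution map of quasivariational inequalities. \emph{Journal of Global Optimization}, 50:93--105, 2011.

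\bibitem{FPS} F.~Facchinei, V.~Piccialli and M.~Sciandrone. Decomposition algorithms for generalized potential games. \emph{Computational Optimization and Applications}, 50:237--262, 2011.

\bibitem{HST} M.~Herty, S.~Steffensen and A.~Th\"unen. Solving quadratic multi-leader-follower games by smoothing the follower's best response. arXiv:1808.07941, 2018.

\bibitem{Hogan} W.~W. Hogan. Point-to-set maps in mathematical programming. \emph{SIAM Review}, 15:591--603, 1973.

\bibitem{KS} A.~A. Kulkarni and U.~V. Shanbhag. A shared-constraint approach to multi-leader multi-follower games. \emph{Set-Valued and Variational Analysis}, 22:691--720, 2014. Statement numbers refer to arXiv:1206.2968.

\bibitem{KS2} A.~A. Kulkarni and U.~V. Shanbhag. An existence result for hierarchical Stackelberg v/s Stackelberg games. \emph{IEEE Transactions on Automatic Control}, 60:3379--3384, 2015. arXiv:1401.0186.

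\bibitem{MS} D.~Monderer and L.~S. Shapley. Potential games. \emph{Games and Economic Behavior}, 14:124--143, 1996.

\bibitem{PF} J.-S. Pang and M.~Fukushima. Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games. \emph{Computational Management Science}, 2:21--56, 2005.

\bibitem{Rosen} J.~B. Rosen. Existence and uniqueness of equilibrium points for concave $N$-person games. \emph{Econometrica}, 33:520--534, 1965.

\bibitem{Sag} S.~Sagratella. Algorithms for generalized potential games with mixed-integer variables. \emph{Computational Optimization and Applications}, 68:689--717, 2017.

\bibitem{Sherali} H.~D. Sherali. A multiple leader Stackelberg model and analysis. \emph{Operations Research}, 32:390--404, 1984.

\bibitem{Su} C.-L. Su. Analysis on the forward market equilibrium model. \emph{Operations Research Letters}, 35:74--82, 2007.

\end{thebibliography}
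\end{document}
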